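# Benson Proper Efficiency in Semialgebraic Vector Optimization Takes Exactly $2\ell-1$ Parametric Systems of Bounded Format

Claude

*Autonomous unpublished manuscript*

**Abstract:** Image space analysis writes optimality as the impossibility of one parametric system, but no such system has been found for proper efficiency. We determine how many systems are needed. Our systems are semialgebraic conditions on the values and derivatives of the data at a bounded number of points. They may depend on the problem through one sufficiently large integer, which must serve all feasible points. First, for nonconvex problems with $\ell$ objectives, semialgebraic $C^1$ data and semialgebraic cones, we give $2\ell-1$ explicit systems that determine Benson proper efficiency, without compactness or constraint qualifications. The same holds for image regularity. Then, we prove that $2\ell-2$ systems do not suffice, even for unconstrained problems in $\ell+1$ variables. Finally, we show that polynomial problems on a box need at least $\ell-2$ systems, and we give a $C^\infty$ problem with three objectives for which no single continuous finite-dimensional system works.

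**Key words:** *Benson proper efficiency, image space, parametric system, image regularity condition, semialgebraic optimization.*

**Mathematics Subject Classification:** *90C29, 90C26, 14P10*

## 1 Introduction

Proper efficiency excludes the efficient solutions at which trade-offs between objectives are unbounded. It was introduced by Kuhn and Tucker [20] and developed by Geoffrion [14], Borwein [4], Benson [2] and Henig [17]. For nonconvex problems it has been characterized by dilating cones [17] and by conic scalarization [13, 18]. Each characterization contains a parameter, such as the opening of a cone or a multiplier, that depends on the point and is only known to exist. If the criterion fails for a given value of the parameter, nothing follows, and in general no value serves all properly efficient points.

Image space analysis (ISA) [7, 15] starts from a different kind of statement: a point is optimal if and only if one explicit parametric system is impossible. Efficiency and weak efficiency have this form. Li, Li, You and Chen [21, Sections 1 and 3] observed that no suitable system is known for proper efficiency, and named this as the obstacle to treating it by ISA. They worked instead with the closed conic hull of the extended image, and obtained saddle-point criteria related to the image regularity condition of [8]. Whether the missing system exists was left open.

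The difficulty lies in the closure operation, which has also been studied in real geometry. For polynomial data, quantifier elimination removes it at a cost that is exponential in the known bounds [1, 22]. For analytic data, Gabrielov [12] removes it using derivatives whose order depends on the problem. Bürgisser and Cucker [5] modelled it by a quantifier "for all sufficiently small $\varepsilon$" and eliminated this quantifier for discrete inputs; see also [23]. That elimination does not cover a variable real point $\bar x$.

In this paper, we answer the question for systems of bounded format, that is, systems that evaluate the data and boundedly many of their derivatives at boundedly many points. They may depend on the problem through one large integer, but this integer may not depend on $\bar x$. First, we construct $2\ell-1$ first-order systems that determine Benson proper efficiency for semialgebraic $C^1$ problems with $\ell$ objectives (Theorem 3.4). The number does not depend on the dimension, the constraints or the degree. For integer polynomial data and orthant cones, the systems have polynomial size (Theorem 3.6). Then, we show that the number $2\ell-1$ cannot be lowered (Theorem 4.2). In particular, the system sought in [21] does not exist in this class when $\ell\ge2$. Finally, we give lower bounds for polynomial and for $C^\infty$ data that allow the systems to be tailored to the problem (Theorems 4.4 and 4.5).

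Several ingredients come from elsewhere. Critical points with rapidly decreasing parameters are used in [1, 19, 22, 24]. Lemma 3.2 is an elementary relative of the valuation inequality [11]. Counting witnesses before asking a last question, and counting changes of an answer, are standard devices in complexity theory [6, 16]. To our knowledge, the characterization and the lower bounds are new.

Section 2 contains the definitions and two lemmas. Section 3 constructs the systems, and Section 4 proves the lower bounds.

## 2 Preliminaries

All norms are Euclidean, $d(v,Q)$ is the distance from $v$ to a set $Q$, and $\mathbf 1=(1,\dots,1)$. We consider

$$(P)\qquad \min{}_C\ f(x)\quad\text{s.t.}\quad g(x)\in D,\ x\in X,$$

where $f:\mathbb R^n\to\mathbb R^\ell$ and $g:\mathbb R^n\to\mathbb R^m$ are of class $C^1$. The sets $X$, $C$ and $D$ are nonempty, closed, convex and semialgebraic; $C$ and $D$ are cones; and $C\ne\{0\}$ is pointed. Nonconvex restrictions are placed in $g$, and $D$ may have empty interior. The feasible set is $S$. We fix a unit vector $e$ with $\langle e,c\rangle>0$ for all $c\in C\setminus\{0\}$.

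**Definition 2.1.** Let $\bar x\in S$.

(i) $\bar x$ is *efficient* if the following system is impossible:
$$(f(\bar x)-f(x),\,g(x))\in(C\setminus\{0\})\times D,\qquad x\in X.\tag{2.1}$$

(ii) $\bar x$ is *(Benson) properly efficient* if $\operatorname{cl\,cone}(f(\bar x)-f(S)-C)\cap C=\{0\}$.

(iii) $\bar x$ is *image regular* if $\operatorname{cl\,cone}(\mathcal E_{\bar x})$ does not meet $(C\setminus\{0\})\times\{0\}$, where
$$\mathcal E_{\bar x}=\{(f(\bar x)-f(x),g(x)):x\in X\}-C\times D.$$

For $y\in\mathbb R^\ell$ and $z=(x,s)\in\mathbb R^{n+1}$, put $u=s^2(y-f(x))$ and

$$h_0(y,z)=d(u,C)^2+(\|u\|^2-1)^2,\qquad h_1(y,z)=d(x,X)^2+d(g(x),D)^2,\tag{2.2}$$

$$h_0^*(y,z)=h_0(y,z)+d(s^2g(x),D)^2,\qquad h_1^*(y,z)=d(x,X)^2.\tag{2.3}$$

These functions are $C^1$, because the squared distance to a closed convex set is $C^1$. Let
$$\tau(y)=\inf\{h_0(y,z):h_1(y,z)=0\},\tag{2.4}$$
and define $\tau^*$ in the same way from (2.3). Then $\tau^*\le\tau$, with equality when $g=0$.

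**Lemma 2.2.** (i) *For a nonempty set $Q\subset\mathbb R^\ell$, we have $\operatorname{cl\,cone}(Q-C)\cap C=\{0\}$ iff $\operatorname{cl\,cone}(Q)\cap C=\{0\}$.*

(ii) *A point $\bar x\in S$ is properly efficient iff $\tau(f(\bar x))>0$, and image regular iff $\tau^*(f(\bar x))>0$. In both cases it is efficient.*

*Proof.* (i) Suppose that $\lambda_\nu(q_\nu-c_\nu)\to c\in C\setminus\{0\}$, where $\lambda_\nu>0$, $q_\nu\in Q$ and $c_\nu\in C$. Then $u_\nu=\lambda_\nu q_\nu$ equals $c+\lambda_\nu c_\nu+o(1)$. Hence $d(u_\nu,C)\to0$ and $\liminf\|u_\nu\|\ge\langle e,c\rangle>0$. So $u_\nu/\|u_\nu\|$ has a cluster point in $C\setminus\{0\}$. The other implication is clear.

(ii) We have $\tau(y)=0$ exactly when some sequence $\lambda_\nu(y-f(x_\nu))$, with $\lambda_\nu>0$ and $x_\nu\in S$, tends to a unit vector of $C$. So the first claim follows from (i).

For the second claim, repeat the argument with $x_\nu\in X$ and the additional condition $d(\lambda_\nu g(x_\nu),D)\to0$. This condition says that $\lambda_\nu(g(x_\nu)-d_\nu)\to0$ for some $d_\nu\in D$, and it survives division by $\|u_\nu\|$. Finally, a solution of (2.1) gives $\tau^*=\tau=0$. □

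Next, we make the notion of a parametric system precise. For data of class $C^k$, let $J(x)$ be the list of the partial derivatives of $f$ and $g$ at $x$ of orders $0,\dots,k$.

**Definition 2.3.** A *system of format $(r,k)$* is a condition
$$\big(\bar x,J(\bar x),\,x_1,J(x_1),\dots,x_r,J(x_r),\,w\big)\in\mathcal H$$
in the unknowns $x_1,\dots,x_r\in\mathbb R^n$ and a vector $w$, where $\mathcal H$ is a semialgebraic set. Neither the dimension of $w$ nor the complexity of $\mathcal H$ is restricted.

**Definition 2.4.** A *test of length $N$* consists of $N$ systems and a Boolean function of their solvability. It is *correct* for (P) if, at every $\bar x\in S$, this function is true exactly when $\bar x$ is properly efficient.

A *scheme* is a sequence $(T_M)_{M\ge1}$ of tests of the same length and format. It is *valid* for (P) if $T_M$ is correct for (P) for all sufficiently large $M$. Tests and schemes for image regularity are defined in the same way.

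System (2.1) has format $(1,0)$. The Fritz John conditions and the usual second-order conditions also have bounded format. The integer $M$ allows for criteria with a large penalty parameter, a small dilation of $C$, or a small Hölder exponent.

**Remark 2.5.** Some bound on the format is needed for the question to be meaningful. Polynomial data of known degree can be recovered from sufficiently many evaluations, and quantifier elimination then gives one system.

Below, *definable* means definable in a polynomially bounded o-minimal structure on the real field [9, 10]. Semialgebraic sets and globally subanalytic sets are the main examples. We use cell decomposition, the dimension formula for fibres, and three further standard facts.

- A definable subset of $\mathbb R^q$ has dimension less than $q$ iff it has empty interior, and it then has measure zero.
- A definable $C^1$ function on $\mathbb R^\nu$ has finitely many critical values.
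- A positive definable function on $(0,1]$ is at least $t^K$ near $0$, for some $K$.

Put $\psi_M(t)=(t/2)^M$. We call $(t_1,\dots,t_q)$ *$M$-separated* if
$$0<t_i\le\psi_M(t_{i-1})\quad(i=1,\dots,q),\qquad\text{where }t_0=1.$$
This condition becomes stronger as $M$ grows.

**Lemma 2.6.** (i) *A definable set $W\subset\mathbb R^q$ with empty interior contains no $M$-separated point when $M$ is large.*

(ii) *Let $R\ne0$ be an integer polynomial in $q$ variables of degree at most $\Delta$, and let $H$ be the sum of the absolute values of its coefficients. If $M>\max\{2\Delta,\,2\log_2H,\,1\}$, then $R$ has no $M$-separated zero.*

*Proof.* (i) For $q=1$, the set $W$ is finite. For $q>1$, take a cell decomposition compatible with $W$ and with the hyperplane $t_q=0$. By induction, for some $M_1$ the set $U\subset\mathbb R^{q-1}$ of $M_1$-separated points misses all non-open cells of the induced decomposition. Since $U$ is connected, it lies in one open cell $\Omega$.

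The cell over $\Omega$ just above the hyperplane has the form $\{0<t_q<\varphi(t_1,\dots,t_{q-1})\}$, with $\varphi$ continuous or identically $+\infty$. This cell is open, so it misses $W$.

For $s\in(0,1]$, the set $U_s=\{t\in U:t_{q-1}\ge s\}$ is compact. Hence $\eta(s)=\min\{1,\inf_{U_s}\varphi\}$ is positive, nondecreasing and definable. Therefore $\eta>\psi_M$ on $(0,1]$ for all large $M\ge M_1$. An $M$-separated point then satisfies $t_q<\eta(t_{q-1})\le\varphi(t_1,\dots,t_{q-1})$, so it is not in $W$.

(ii) Order the monomials of $R$ by their exponent of $t_q$, then of $t_{q-1}$, and so on. Let $t^\alpha$ be the first and $t^\beta$ any other. Let $j$ be the largest index with $\beta_j\ne\alpha_j$, so that $\beta_j>\alpha_j$. At an $M$-separated point, $t_i\ge t_j^{M^{i-j}}$ for $i<j$. Thus
$$t^\beta/t^\alpha\le t_j\,(t_1\cdots t_{j-1})^{-\Delta}\le t_j^{\,1-\Delta/(M-1)}\le t_j^{1/2}\le2^{-M/2}<1/H.$$
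So the term in $t^\alpha$ outweighs the sum of all the others. □

## 3 Proper Efficiency by Finitely Many Systems

We first consider arbitrary nonnegative definable functions $h_0(y,z)$ and $h_1(y,z)$ that are $C^1$ in $z$, with $\tau$ given by (2.4). For $a,b>0$, let
$$\Phi(y,a,b,z)=h_0(y,z)+a\|z\|^2+b^{-1}h_1(y,z).$$
Given $y$, $M$ and $j\ge0$, we introduce two systems:

$$(A_j)\qquad\begin{cases}\Phi(y,a_i,b_i,z_i)=v_i,\quad\nabla_z\Phi(y,a_i,b_i,z_i)=0\qquad(i=1,\dots,j),\\ (v_1,a_1,b_1,\dots,v_j,a_j,b_j)\ \text{is $M$-separated},\end{cases}$$

$$(B_j)\qquad(A_j)\ \text{together with}\quad h_1(y,z)=0,\quad h_0(y,z)<\psi_M(b_j).$$

The unknowns are $v_i,a_i,b_i,z_i$ and $z$. The empty system $(A_0)$ is solvable, and $b_0=1$. If $(A_{j+1})$ is solvable, then so is $(A_j)$.

System $(A_j)$ asks for critical values at $j$ widely separated scales. System $(B_j)$ asks in addition that $\tau(y)$ lie below all these scales. The next lemma shows that a positive value of $\tau(y)$ lying below them produces one more scale.

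**Lemma 3.1.** *If $\tau(y)>0$ and $(B_j)$ is solvable, then $(A_{j+1})$ is solvable.*

*Proof.* Fix a solution of $(B_j)$, and put $\delta=\psi_M(b_j)$. The set
$$\Omega=\{(v,a,b):0<v\le\delta,\ 0<a\le\psi_M(v),\ 0<b\le\psi_M(a)\}$$
is connected. Let $\mu(a,b)=\min_z\Phi(y,a,b,z)$. The minimum is attained by coercivity. The function $\mu$ is finite and concave in $(a,1/b)$, hence continuous.

The solution of $(B_j)$ contains a point $z$ with $h_1(y,z)=0$ and $h_0(y,z)<\delta$. For $v=\delta$ and small $a$, we get
$$\mu(a,b)\le h_0(y,z)+a\|z\|^2<v.$$
Thus $\mu-v$ is negative somewhere in $\Omega$.

Now fix $0<v<\min\{\tau(y),\delta\}$ and $a=\psi_M(v)$. Suppose that $\mu(a,b)\le v$ along a sequence $b\to0$. The corresponding minimizers satisfy $\|z\|^2\le v/a$, $h_1\le vb$ and $h_0\le v$. A cluster point of them gives $\tau(y)\le v$, a contradiction. Thus $\mu-v$ is positive somewhere in $\Omega$.

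Consequently $\mu(a,b)=v$ at some point of $\Omega$. Append this triple, with a minimizer of $\Phi(y,a,b,\cdot)$, to the given solution of $(A_j)$. The result solves $(A_{j+1})$. □

On the other hand, the number of scales is bounded by a dimension.

**Lemma 3.2.** *Let $Y$ be a definable set with $\dim Y\le d$. For all large $M$, the system $(A_{d+1})$ is impossible for every $y\in Y$.*

*Proof.* Let $\Gamma_y$ be the set of triples $(v,a,b)$ such that $a,b>0$ and $v$ is a critical value of $\Phi(y,a,b,\cdot)$. Each pair $(a,b)$ admits finitely many values $v$, so $\dim\Gamma_y\le2$. The definable set
$$\{(y,\gamma_1,\dots,\gamma_{d+1}):y\in Y,\ \gamma_i\in\Gamma_y\}$$
therefore has dimension at most $d+2(d+1)=3d+2$. Its projection
$$W=\bigcup_{y\in Y}(\Gamma_y)^{d+1}\subset\mathbb R^{3d+3}\tag{3.1}$$
has empty interior and does not depend on $M$. A solution of $(A_{d+1})$ with $y\in Y$ gives an $M$-separated point of $W$. Lemma 2.6(i) excludes this for large $M$. □

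**Theorem 3.3.** *Let $Y$ be definable with $\dim Y\le d$. The following holds for all large $M$, and for every $y$ such that $y\in Y$ or $\tau(y)=0$. If $j$ is the largest index in $\{0,\dots,d\}$ for which $(A_j)$ is solvable, then*
$$\tau(y)>0\iff(B_j)\text{ is impossible}.$$
*In that case, $\tau(y)\ge\psi_M(b_j)$ for every solution of $(A_j)$.*

*Proof.* If $\tau(y)=0$, every solution of $(A_j)$ extends to a solution of $(B_j)$.

Suppose that $\tau(y)>0$, so that $y\in Y$. If $(B_j)$ were solvable, then $(A_{j+1})$ would be solvable by Lemma 3.1. This contradicts the choice of $j$ when $j<d$, and Lemma 3.2 when $j=d$. The last assertion restates the impossibility of $(B_j)$. □

We now return to (P). Both conditions in Lemma 2.2(ii) depend on $\bar x$ only through its image $f(\bar x)$. So the relevant dimension is that of the efficient frontier.

**Theorem 3.4.** *Let $f$ and $g$ be definable and $C^1$. Form $(A_j)$ and $(B_j)$ from (2.2) with $y=f(\bar x)$. The following holds for all sufficiently large $M$ and all $\bar x\in S$. If $j$ is the largest index in $\{0,\dots,\ell-1\}$ for which $(A_j)$ is solvable, then*
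$$\bar x\text{ is Benson properly efficient}\iff(B_j)\text{ is impossible}.$$
*Thus the systems $(A_1),\dots,(A_{\ell-1}),(B_0),\dots,(B_{\ell-1})$ form a scheme of length $2\ell-1$ and format $(\ell,1)$ that is valid for all such problems. At each point, $1+\lceil\log_2\ell\rceil$ adaptively chosen solvability questions suffice. With (2.3) in place of (2.2), the same statements hold for image regularity.*

*Proof.* Let $Y$ be the set of values of $f$ at efficient points. It is definable. No two of its points differ by a nonzero element of $C$, so it has empty interior and $\dim Y\le\ell-1$. By Lemma 2.2, for $\bar x\in S$ we have either $f(\bar x)\in Y$ or $\tau(f(\bar x))=\tau^*(f(\bar x))=0$. Hence Theorem 3.3 applies with $d=\ell-1$.

The functions $\Phi$ and $\nabla_z\Phi$ are fixed semialgebraic expressions in $a$, $b$, $z=(x,s)$, $f(\bar x)$, and the values and first derivatives of $f$ and $g$ at $x$. Each system involves at most $\ell$ such points $x$, which gives the format. The index $j$ can be found by bisection, and one more question settles $(B_j)$. □

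**Example 3.1.** Let $X=\mathbb R$, $g=0$, $C=\mathbb R^2_+$ and $f(x)=(-x,x^2)$. Every $\bar x>0$ minimizes $2\bar xf_1+f_2$, so it is properly efficient. Letting $x$ decrease to $\bar x$ gives $\tau(f(\bar x))\le4\bar x^2$.

Hence, whatever $M$ is, $(B_0)$ is solvable at all small $\bar x>0$. This reflects the fact that no fixed dilation of $C$ recognizes all properly efficient points. At these points $(A_1)$ is solvable by Lemma 3.1, and for large $M$ the system $(B_1)$ is impossible. At the improperly efficient point $\bar x=0$, each $(B_j)$ is solvable whenever $(A_j)$ is.

The systems also supply a multiplier for a regular separation of the type considered in [21, (3.6)].

**Corollary 3.5.** *In the image regularity version of Theorem 3.4, take any solution of $(A_j)$ and put $\rho=\psi_M(b_j)^{-1/2}$. Then $\bar x$ is image regular iff*
$$\langle e,f(\bar x)-f(x)\rangle-\rho\,d(f(\bar x)-f(x),C)-\rho\,d(g(x),D)\le0,\qquad\forall x\in X.\tag{3.2}$$

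*Proof.* If $\bar x$ is image regular, then $\tau^*(f(\bar x))\ge\rho^{-2}$ by Theorem 3.3. For $x\in X$ with $u=f(\bar x)-f(x)\ne0$, take $s^2=1/\|u\|$ in (2.3). This gives
$$\|u\|^2\le\rho^2\big(d(u,C)^2+d(g(x),D)^2\big),$$
and (3.2) follows. For $u=0$, (3.2) is clear.

Conversely, suppose that (3.2) holds and $\tau^*(f(\bar x))=0$. Multiply (3.2) by $s^2$ along a minimizing sequence. In the limit we obtain a unit vector $c\in C$ with $\langle e,c\rangle\le0$, which is impossible. □

For polynomial data, a suitable $M$ can be computed in advance.

**Theorem 3.6.** *Let $X=\mathbb R^n$, $C=\mathbb R^\ell_+$ and $D=\mathbb R^m_+$. Let $f$ and $g$ be integer polynomial maps of degree at most $\delta\ge2$, with coefficients of bit size at most $\beta\ge2$. Then Theorem 3.4 holds, at all real points $\bar x\in S$, with $M=2^\lambda$, where $\lambda$ is a fixed polynomial in $n,m,\ell,\lceil\log_2\delta\rceil$ and $\lceil\log_2\beta\rceil$. In particular, the $2\ell-1$ systems can be written in size polynomial in the size of the problem.*

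*Proof.* It suffices to exclude $M$-separated points from the set $W$ in (3.1). Introduce variables for the values and first derivatives of the data, and for the projections onto the orthants. The projection $p$ of a vector $v$ is described by $p\ge0$, $p\ge v$ and $\langle p,p-v\rangle=0$.

Then $W$ is defined by a formula with two quantifier blocks, the universal block expressing efficiency. The numbers of variables and atoms are polynomial in $n,m,\ell$. The atoms have degree $O(\delta)$ and bit size $O(\beta+\log\delta)$.

By effective quantifier elimination [1, Theorem 14.16], $W$ is described by sign conditions on integer polynomials of degree at most $\delta^K$ and bit size at most $\beta\delta^K$, where $K$ is polynomial in $n,m,\ell$. Since $W$ has empty interior, each of its points is a zero of a nonzero polynomial in this list. Lemma 2.6(ii) gives the bound on $\lambda$. Finally, $\psi_M$ is computed by $\lambda$ squarings, each of which needs one new unknown. □

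The same argument applies to the classes $\mathsf H\exists$ and $\mathsf H\forall$ of [5], in the model of real computation of [3]. The class $\mathsf H\exists$ consists of the problems "$(y,\varepsilon)\in L$ for all sufficiently small $\varepsilon>0$" with $L\in\mathrm{NP}_{\mathbb R}$, and $\mathsf H\forall$ consists of their complements.

**Corollary 3.7.** *Every problem in $\mathsf H\exists$ or $\mathsf H\forall$ is decidable in polynomial time with logarithmically many queries to an $\mathrm{NP}_{\mathbb R}$ oracle.*

*Proof.* By [3], membership in $L$ can be written as $\exists w\ F(y,\varepsilon,w)=0$, where $F$ is an integer polynomial of degree four that can be constructed in polynomial time. Here $y\in\mathbb R^d$ includes the machine constants. Take
$$z=(\varepsilon,w_0,w),\qquad h_0=\varepsilon^2,\qquad h_1=F^2+(\varepsilon w_0^2-1)^2.$$
A semialgebraic set of positive numbers that accumulates at $0$ contains all small positive numbers. So the condition to be decided is $\tau(y)=0$. Apply Theorem 3.3 with $Y=\mathbb R^d$, bound $M$ as in Theorem 3.6, and use bisection. □

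## 4 Lower Bounds on the Number of Systems

All problems in this section have $C=\mathbb R^\ell_+$ and $g=0$. Proper efficiency and image regularity then coincide, so the results apply to both.

**Lemma 4.1.** *Let a test of length $N$ be correct for problems $(P_0),\dots,(P_s)$ with a common feasible point $\bar x$. Suppose that for each $i=1,\dots,s$:*

(a) *$\bar x$ is properly efficient for exactly one of $(P_{i-1})$ and $(P_i)$;*

(b) *every system of the test that is solvable at $\bar x$ for $(P_{i-1})$ is solvable at $\bar x$ for $(P_i)$.*

*Then $N\ge s$.*

*Proof.* By (b), the set of solvable systems never loses an element. By (a), it changes at every step. □

To obtain (b), we choose one solution of each solvable system, and call the points $x_1,\dots,x_r$ in these solutions *marked*. There are at most $Nr$ marked points. Condition (b) holds if the change of data preserves $J$ at $\bar x$ and at the marked points.

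**Theorem 4.2.** *Let $\ell\ge2$, $n\ge\ell+1$ and $X=\mathbb R^n$. Let $r,k\ge0$ and $\kappa\ge\max\{k,1\}$ be integers. Every scheme of format $(r,k)$ that is valid for all problems with $g=0$ and semialgebraic $f$ of class $C^\kappa$ has length at least $2\ell-1$.*

*Proof.* Let $N$ be the length, and put $p=\ell-1$. We use $\ell+1$ variables $x=(x_0,s,\xi)\in\mathbb R\times\mathbb R\times\mathbb R^p$, and ignore any others.

*Step 1. A family of problems.* Put
$$t=\frac1{1+s^2}\in(0,1],\qquad\alpha=\Big(\frac{\xi_i}{1+\xi_i^2}\Big)_{i=1}^p .$$
The vector $\alpha$ ranges over the box $I=[-\frac12,\frac12]^p$. Define subspaces $L_0\supset L_1\supset\dots\supset L_p=\{0\}$ by
$$L_0=\mathbb R^p,\qquad L_j=\{\zeta:\langle\mathbf 1,\zeta\rangle=0,\ \zeta_1=\dots=\zeta_{j-1}=0\}\quad(1\le j\le p).$$
Let $\Pi_j$ be the orthogonal projection onto $L_j$, and let $Z_j=\Pi_j(I)$. Then $L_j\cap I\subset Z_j\subset L_j$.

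Let $\Theta$ be the set of polynomial maps $\theta:\mathbb R\to\mathbb R^p$ of degree at most $(k+1)Nr$ such that $|\theta_i(0)|<\frac14$ and $|\theta_i'|<1$ on $[0,1]$, for all $i$. It is a nonempty open semialgebraic subset of a finite-dimensional space. For $\theta\in\Theta$, define maps into $\mathbb R^\ell$ by
$$\varphi_*(s,\xi)=\big(\alpha,\,-\langle\mathbf 1,\alpha\rangle\big),\qquad\varphi_j(s,\xi)=\big(\Pi_j\alpha+\theta(t)+t\mathbf 1,\,-p\big)\quad(0\le j\le p).$$
All their components are at most $\ell+1$.

Put $K=Nr+\ell$, $\omega=(\ell+1)\mathbf 1$ and $\chi(v)=\max\{1-4v^2,0\}^{\kappa+1}$. For each $\sigma=(\sigma_0,\dots,\sigma_K)$ with $\sigma_0=*$ and $\sigma_i\in\{*,0,\dots,p\}$, let
$$f_{\sigma,\theta}(x)=\omega+\sum_{i=0}^K\chi(x_0-i)\big(\varphi_{\sigma_i}(s,\xi)-\omega\big).$$
This map is semialgebraic and $C^\kappa$. We call $\{x:|x_0-i|<\frac12\}$ the $i$th *slab*, and $\sigma_i$ its *type*. The slabs are disjoint. Changing the type of a slab does not change $J$ at any point outside it. Moreover,
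$$f_{\sigma,\theta}(\mathbb R^n)+C=\bigcup_{i=0}^K\big(\operatorname{range}\varphi_{\sigma_i}+C\big).\tag{4.1}$$

*Step 2. Properly efficient points.* Let $\bar x=(0,0,\bar\xi)$, let $\bar\alpha$ correspond to $\bar\xi$, and put $\bar y=f_{\sigma,\theta}(\bar x)=(\bar\alpha,-\langle\mathbf 1,\bar\alpha\rangle)$. Near $\bar x$, the map $f_{\sigma,\theta}$ does not depend on $\sigma$ or $\theta$. With $\gamma=\bar\alpha-\theta(0)$, we claim that
$$\bar x\text{ is properly efficient}\iff\gamma\notin Z_j+\mathbb R^p_+\ \text{ for every type }j\ne*\text{ occurring in }\sigma.\tag{4.2}$$

By (4.1) and Lemma 2.2(i), $\bar x$ is properly efficient iff, for each occurring type $j$, the closed cone generated by $\bar y-\operatorname{range}\varphi_j$ meets $C$ only at $0$. For the type $*$ this holds, since the cone lies in the hyperplane orthogonal to $\mathbf 1$.

For $j\ne*$, the closure of $\bar y-\operatorname{range}\varphi_j$ is the compact set
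$$Q_j=\big\{\big(\bar\alpha-\zeta-\theta(t)-t\mathbf 1,\ p-\langle\mathbf 1,\bar\alpha\rangle\big):\zeta\in Z_j,\ 0\le t\le1\big\}.$$
Its last coordinate is positive, so it generates a closed cone. This cone meets $C\setminus\{0\}$ iff $Q_j$ meets $C$. Since $\theta(t)+t\mathbf 1\ge\theta(0)$, the set $Q_j$ meets $C$ iff $\gamma\in Z_j+\mathbb R^p_+$. This proves (4.2).

*Step 3. One test serves an open family.* Let $G_M$ be the set of $\theta\in\Theta$ such that $T_M$ is correct for $f_{\sigma,\theta}$ for every $\sigma$. By the Tarski–Seidenberg theorem, $G_M$ is semialgebraic. The scheme is valid and there are finitely many $\sigma$, so the sets $G_M$ cover $\Theta$. They cannot all have measure zero. Hence some $G_M$ contains an open ball $U$. We fix this $M$.

*Step 4. Alternation.* Start with any $\theta\in U$ and with all types equal to $*$. Choose $\bar\xi$ so that $\bar\alpha=\theta(0)$, and keep $\bar x$ fixed from now on. Then $\gamma=0\in L_p$, and $\bar x$ is properly efficient. As long as $\theta$ remains in $U$, the vector $\gamma$ remains in $I$.

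For $j=p,p-1,\dots,0$ we perform the moves below, marking points anew before each move. At the start of stage $j$, we have $\gamma\in L_j$, the point $\bar x$ is properly efficient, and the occurring types other than $*$ are $j+1,\dots,p$, each occurring once.

*First move.* At most $Nr$ slabs contain a marked point, and at most $p$ have a type other than $*$. Since $K>Nr+p$, some slab with index $i\ge1$ has type $*$ and contains no marked point. Change its type to $j$. This preserves $J$ at $\bar x$ and at the marked points. Since $\gamma\in L_j\cap I\subset Z_j$, (4.2) shows that $\bar x$ is no longer properly efficient.

*Second move (only if $j\ge1$).* Let $e_1,\dots,e_p$ be the standard basis of $\mathbb R^p$. Put $d_1=-\mathbf 1$, and $d_j=e_{j-1}-e_p$ for $j\ge2$. Let $t_1,t_2,\dots$ be the values of $t$ at the marked points; they are all positive. Replace $\theta$ by
$$\theta(t)-\eta\,d_j\prod_i\Big(1-\frac t{t_i}\Big)^{k+1},$$
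where $\eta>0$ is so small that the new map lies in $U$. This preserves $J$ at $\bar x$ and at the marked points, and it replaces $\gamma$ by $\gamma+\eta d_j\in L_{j-1}$.

The new vector is not in $L_j+\mathbb R^p_+$. For $j=1$, its coordinate sum is negative. For $j\ge2$, its coordinate sum is zero, so it could belong to $L_j+\mathbb R^p_+$ only by belonging to $L_j$; but its $(j-1)$st coordinate is $\eta\ne0$. Every occurring type $j'\ne*$ satisfies $Z_{j'}\subset L_j$. So by (4.2), $\bar x$ is properly efficient again.

In total we make $(p+1)+p=2\ell-1$ moves, and $T_M$ is correct for every problem encountered. Lemma 4.1 gives $N\ge2\ell-1$. □

**Corollary 4.3.** *Let $\ell\ge2$, $n\ge\ell+1$, $X=\mathbb R^n$ and $C=\mathbb R^\ell_+$, and let $r\ge\ell$ and $1\le k\le\kappa<\infty$. The least length of a scheme of format $(r,k)$ that is valid for all semialgebraic $C^\kappa$ problems is exactly $2\ell-1$. If the systems are queried adaptively for solvability, the least worst-case number of questions is exactly $1+\lceil\log_2\ell\rceil$.*

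*Proof.* Combine Theorems 3.4 and 4.2. A decision tree of depth $q$ contains at most $2^q-1$ systems, so $2^q\ge2\ell$. □

The proof of Theorem 4.2 uses piecewise rational data and an unbounded domain. The next result shows that linear growth in $\ell$ persists for polynomials on a box. It also allows the test to be chosen from a countable collection with full knowledge of the problem.

**Theorem 4.4.** *Let $\ell\ge3$ and $r,k\ge0$. There is a box $X\subset\mathbb R^\ell$ with the following property. For every countable collection of systems of format $(r,k)$, there is a polynomial map $f$ such that:*

(i) *every correct test built from the collection has length at least $\ell-2$;*

(ii) *proper efficiency is not equivalent to the impossibility of any one system of the collection.*

The collection may consist, for example, of all systems of format $(r,k)$ with rational coefficients, or of the systems of a given scheme.

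*Proof.* Put $p=\ell-2$ and $X=[-1,1]^p\times[0,1]\times[0,p+1]$, with points $x=(\alpha,t,\xi)$. Let $\Theta$ be the open set of real polynomials $q(t)=\sum q_it^i$ of degree at most $p+(k+1)pr$ with $\sum|q_i|<1$ and $q_p<0$. Define
$$G(\alpha,t)=q(t)+\sum_{i=1}^p\alpha_it^{i-1},\qquad w=t^{k+1}\big((G(\alpha,t)+\xi)^2+t^{2p+1}\big),$$
$$f_q(x)=\big(\alpha+w\mathbf 1,\ -\langle\mathbf 1,\alpha\rangle+w,\ -t^{k+1+2p}\big).$$

Let $\bar x=(\bar\alpha,0,0)$. The first $p+1$ coordinates of $f_q(\bar x)-f_q(x)$ have sum $-(p+1)w\le0$. So the only unit vector of $C$ that can be a limit of directions of these differences is the last coordinate vector. By Lemma 2.2, $\bar x$ fails to be properly efficient iff there is a sequence in $X$ with $t>0$ and
$$w+\|\alpha-\bar\alpha\|=o(t^{k+1+2p}).$$

Along such a sequence, $t\to0$ and $G(\bar\alpha,t)+\xi=o(t^p)$. Hence $\max\{G(\bar\alpha,t),0\}=o(t^p)$. Conversely, this last relation yields such a sequence, with $\alpha=\bar\alpha$ and $\xi=\max\{-G(\bar\alpha,t),0\}$. Writing $G(\bar\alpha,t)=\sum\gamma_it^i$, we conclude that
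$$\bar x\text{ is properly efficient}\iff(\gamma_0,\dots,\gamma_p)\ne0\text{ and its first nonzero entry is positive}.\tag{4.3}$$

Consider a test of length less than $p$, or a test of the form "this one system is impossible". Suppose that it is correct for all $q$ in an open ball $U\subset\Theta$. Take $q\in U$, and set $\bar\alpha_i=-q_{i-1}$. Then $\gamma_0=\dots=\gamma_{p-1}=0$ and $\gamma_p<0$, so $\bar x$ is not properly efficient.

For $j=p-1,\dots,0$, mark points and replace $q$ by
$$q(t)+\eta\,t^j\prod_i(t-t_i)^{k+1},$$
where the $t_i$ are the nonzero $t$-coordinates of the marked points, and $\eta\ne0$ is small enough to remain in $U$. This preserves $J$ at the marked points with $t\ne0$. Because $w$ has the factor $t^{k+1}$, it also preserves $J$ at every point with $t=0$, including $\bar x$.

After this change, $\gamma_j$ is the first nonzero coefficient, and we may choose its sign. By (4.3), we can therefore reverse the status of $\bar x$ at each of the $p$ steps. For a test of length less than $p$, this contradicts Lemma 4.1. For a test of the second kind, the first step gives a contradiction: the system remains solvable while $\bar x$ becomes properly efficient.

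Thus each such test is correct only on a semialgebraic set of parameters $q$ with empty interior. The collection gives countably many such tests. Almost every $q\in\Theta$ therefore satisfies (i) and (ii). □

Finally, for smooth data that need not be definable, a single system can fail even when no restriction is placed on how it is built from the problem.

**Theorem 4.5.** *There is a $C^\infty$ map $f:\mathbb R^2\to\mathbb R^3$ with the following property for $X=[0,1]^2$. There are no continuous map $A:X\times\mathbb R^q\to\mathbb R^{q'}$ and $F_\sigma$ set $\mathcal H\subset\mathbb R^{q'}$ such that $\bar x\in X$ is properly efficient exactly when the system $A(\bar x,z)\in\mathcal H$ is impossible.*

*Proof.* Let $(\alpha_i)_{i\ge1}$ be dense in $[0,1]$, and let $V_i$ be the open disc with centre $(\alpha_i,1/i)$ and radius $4^{-i}$. These discs are disjoint. Choose nonnegative $C^\infty$ functions $\varphi_i$ that are positive exactly on $V_i$, with all derivatives of orders $0,\dots,i$ bounded by $4^{-i}$. Then $\varphi=\sum\varphi_i$ is $C^\infty$. Put
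$$f(\alpha,t)=\big(\alpha+t\varphi(\alpha,t),\ -\alpha+t\varphi(\alpha,t),\ -\varphi(\alpha,t)\big).$$

As in the preceding proof, $(\bar\alpha,0)$ fails to be properly efficient iff some sequence in $X$ satisfies
$$\varphi(\alpha,t)>0,\qquad t\to0,\qquad|\alpha-\bar\alpha|=o(\varphi(\alpha,t)).$$
Such a sequence exists if $|\bar\alpha-\alpha_i|<4^{-i}$ for infinitely many $i$, and these $\bar\alpha$ form a dense $G_\delta$ subset of $[0,1]$. It exists only if $|\bar\alpha-\alpha_i|<2\cdot4^{-i}$ for infinitely many $i$, and these $\bar\alpha$ form a null set. Hence the set of $\bar\alpha$ for which $(\bar\alpha,0)$ is properly efficient is both dense and meagre. By Baire's theorem, it is not a $G_\delta$ set.

On the other hand, $A^{-1}(\mathcal H)$ is $\sigma$-compact, and so is its projection onto $X$. The points at which the system is impossible therefore form a $G_\delta$ set, and so does its intersection with the segment $t=0$. □

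The target set in (2.1) is an $F_\sigma$ set, as is every semialgebraic set. So Theorem 4.5 excludes every continuous finite-dimensional replacement for the mapping in (2.1).

## 5 Conclusions

For semialgebraic problems of finite smoothness with $\ell$ objectives, schemes of bounded format need exactly $2\ell-1$ parametric systems, in the worst case, to express Benson proper efficiency or image regularity. The upper bound holds because small critical values can occur at no more scales than the dimension of the efficient frontier. The lower bound shows that the obstacle observed in [21] is intrinsic as soon as there are two objectives.

Two questions remain open. For polynomial data, we have only placed the optimal length between $\ell-2$ and $2\ell-1$. Also, Theorems 4.2 and 4.4 concern systems that use the data through a bounded number of evaluations. They do not exclude a single system of polynomial size that reads all the coefficients of a polynomial problem.
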